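# Sharp Lower Bounds for Continuous Cuts in the Polytopic Superset Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polytopic superset algorithm of Li, Kim, and Leyffer solves robust optimization problems by cutting down an outer approximation of the uncertainty set. Its three cuts all depend continuously on the point being removed. We show that continuity alone forces a slow worst case, and we determine how slow.

Let the uncertainty set lie in the interior of the initial box in $\mathbb R^p$. If it is a polytope and the tolerance is small, every continuous rule with one cut per iteration can need as many iterations as the polytope has faces of all dimensions. The gradient-free cut needs at most $p$ times that number, and on a box it is optimal, with exactly $3^p-1$ iterations. Next, let a continuous rule propose $q\le m$ inequalities and add the violated ones. On a product of $m$ balls in $\mathbb R^d$, with $m$ and $d\ge2$ fixed, the best such rule needs $\Theta(\epsilon^{-(d-1)\lceil m/q\rceil/2})$ iterations. These bounds are attained by robust linear programs with unique multipliers and one auxiliary robust constraint.

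Two further bounds use a single robust constraint. On a box, every continuous one-cut rule that always terminates at tolerance zero can need $3^{p-1}-1$ iterations. On an explicit instance with $p+1$ variables, all three original cuts need at least $2^{p/2}$ iterations.

## 1 Introduction

The subject of this paper is the nonlinear robust optimization (NRO) problem

$$\min_x\ f(x)\quad\text{s.t.}\quad u_i^\top h_i(x)\le b_i(x),\ \ \forall u_i\in\mathcal U_i,\ \ i=1,\dots,I, \tag{1}$$

where the data are smooth and deterministic constraints may also be present. The superset algorithm of Li, Kim, and Leyffer [1] replaces each uncertainty set by a larger polytope, solves the resulting subproblem, and tightens the polytope with cuts. Because the sets are treated separately, we concentrate on one of them. We write it as $\mathcal U=\{u\in\mathbb R^p: g_j(u)\le0,\ j=1,\dots,m\}$, with convex and continuously differentiable $g_j$.

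**Assumption 1.** The following hold throughout.

1. The set $\mathcal U$ is compact and has nonempty interior.
2. The initial superset $\mathcal S_0$ is a polytope, such as a box, that contains $\mathcal U$ in its interior.

Three cuts are proposed in [1]: Kelley's cutting plane, a Euclidean projection cut, and a gradient-free cut. A compactness argument proves subsequential convergence for all three, with no iteration bound. The first two linearize all $m$ constraints, whereas the third adds a single inequality. Each is a continuous function of the point to be removed. We ask how much can be gained from any cut of this kind.

Earlier work mostly analyzes one rule at a time. Kelley's method [2] and the cutting-set method [3] are analyzed by compactness and packing arguments. Nemirovski's example, presented in [4], makes Kelley's method exponentially slow through an unfavorable choice among subproblem solutions. The gradient-free cut is the Euclidean deepest cut studied in integer programming and Benders decomposition [5, 6]. For projection cuts at a farthest vertex, Ararat, Ulus, and Umer [7] obtain an error of $O(k^{-2/(p-1)})$ after $k$ cuts. The choice between one aggregated cut and many separate cuts goes back to Birge and Louveaux [8], and intermediate levels of aggregation appear in [9]. We know of no earlier lower bound that covers all continuous cuts.

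We prove such bounds by topological arguments and match them with cuts from [1].

- **One cut per iteration.** On a polytope, every continuous rule can be made to spend an iteration on each face when the tolerance is small. The gradient-free cut terminates finitely and is optimal up to a factor $p$ (Theorems 1 and 2). By comparison, adding a most violated facet inequality, which is a discontinuous rule, takes at most $m$ iterations.
- **Several cuts per iteration.** For products of balls we find the optimal exponent for every number $q\le m$ of proposed inequalities, provided that only violated ones are added. On a box with tolerance below $1/(2p)$ and a slightly larger initial box, a polynomial iteration count is achievable exactly when $q=\Omega(p/\log p)$ (Theorem 4).
- **A single robust constraint.** The preceding lower bounds use an auxiliary robust constraint to eliminate ties. Without it, a finitely terminating continuous one-cut rule can still be made to visit every proper face of any given facet (Theorem 3). For the cuts of [1] we also give an exponential example of polynomial size (Theorem 5).

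Section 2 recalls the algorithm and three topological facts. Section 3 defines continuous cut rules and shows how to force a prescribed run. Section 4 proves the general bounds, Section 5 presents the explicit instance, and Section 6 concludes.

## 2 Background

This section collects the material that we take from the literature. We write $[a]^+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm. For a polytope $P$, the number of nonempty proper faces of all dimensions is $\Phi(P)$.

### 2.1 The Superset Algorithm

At iteration $k$, the set $\mathcal U$ is replaced by $\mathcal S_k=\{u:B_ku\le d_k\}$. By linear programming duality, the robust constraint becomes

$$\gamma^\top d_k\le b(x),\qquad B_k^\top\gamma=h(x),\qquad\gamma\ge0. \tag{2}$$

The algorithm computes a KKT point $x_k$ of the resulting problem. Let $\mu_k$ and $v_k$ be the multipliers of the first two constraints in (2). It sets $u_k=v_k/\mu_k$ if $\mu_k>0$, and otherwise takes $u_k\in\mathcal U$. In both cases $u_k\in\mathcal S_k$ [1, proof of Theorem 2].

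The algorithm stops when $\operatorname{dist}(u_k,\mathcal U)\le\epsilon$ for every robust constraint. Otherwise it cuts off each $u_k\notin\mathcal U$. With $z_k=\operatorname{proj}_{\mathcal U}(u_k)$, Kelley's cutting plane linearizes $g$ at $u_k$, and the Euclidean projection cut linearizes $g$ at $z_k$. The gradient-free cut is

$$(u_k-z_k)^\top(v-z_k)\le0. \tag{3}$$

### 2.2 Topological Facts

We use the following standard results [10].

- **(T1)** A continuous map between spheres that is homotopic to a homeomorphism is onto.
- **(T2)** Let $D$ be a closed ball centered at the origin of a Euclidean space $E$, and let $\Psi:D\to E$ be continuous. Then either $\Psi$ has a zero, or $\Psi(y)=-\mu y$ for some $y\in\partial D$ and $\mu>0$.
- **(T3)** Let $O_1,\dots,O_m$ be relatively open subsets of the standard simplex $\Delta\subset\mathbb R^m$. If every $\lambda\in\Delta$ lies in some $O_i$ with $\lambda_i>0$, then the sets have a common point.

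Fact (T2) is Brouwer's theorem applied to $y\mapsto\operatorname{proj}_D(y-\Psi(y))$. Fact (T3) is the Knaster–Kuratowski–Mazurkiewicz lemma [11], applied after shrinking the open cover $O_i\cap\{\lambda_i>0\}$ to a closed cover.

## 3 Continuous Cut Rules

In this section we reduce the worst-case iteration count to a geometric quantity. Section 3.1 defines the quantity, and Section 3.2 shows that robust linear programs attain it.

### 3.1 Rules and Admissible Sequences

**Definition 1.** A *cut rule of width $q$* assigns to each $u\notin\mathcal U$ affine functions $\ell_u^1,\dots,\ell_u^q$. All of them are nonpositive on $\mathcal U$, and at least one is positive at $u$. The *cuts at $u$* are the inequalities $\ell_u^j\le0$ that $u$ violates. The rule is *continuous* if the coefficients of each $\ell_u^j$ are continuous in $u$.

The gradient-free cut is a continuous rule of width 1. So are the other two cuts of [1] when $m=1$ and Slater's condition holds. When $m>1$, those two also retain linearizations that $u$ satisfies. Our upper bounds remain valid if such inequalities are retained, but our lower bounds for $q>1$ assume that they are discarded.

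**Definition 2.** A sequence $u_0,\dots,u_{N-1}$ is *$\epsilon$-admissible* if $u_k\in\mathcal S_k$ and $\operatorname{dist}(u_k,\mathcal U)>\epsilon$ for all $k$, where $\mathcal S_{k+1}$ is $\mathcal S_k$ intersected with the cuts at $u_k$. The supremum of the lengths of such sequences is $N(\epsilon)$.

On any NRO problem, convex or not, at most $N(\epsilon)$ iterations fail the stopping test for $\mathcal U$.

### 3.2 Forcing a Run

We call a run *forced* if the multipliers determine every $u_k$ uniquely, so that the run does not depend on the solver. In the next proposition, $\mathcal U$ and $\mathcal S_k$ denote products over the $I$ robust constraints.

**Proposition 1.** *Let $w_k\in\mathcal S_k$ for $k=0,\dots,N-1$, where $\mathcal S_{k+1}$ is obtained from the cuts at $w_k$. Suppose that for each $k\ge1$ there is an affine function $\phi_k$ with*

$$\phi_k\le0\text{ on }\mathcal S_k,\qquad\phi_k(w_k)=0,\qquad\phi_k(w_j)>0\ \text{ for all }j<k. \tag{4}$$

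*Then some robust linear program has the forced run $u_k=w_k$, $k<N$, with strictly decreasing objective values.*

*Proof.* Choose $w_N\in\mathcal U$ and $M>1$. With $x=(x_1,\dots,x_I)$, consider

$$\min_{x,t,\tau}\ \tau+\sum_{i=1}^I t_i\quad\text{s.t.}\quad \tau+w_j^\top x\ge-M^j\ \ (j=0,\dots,N),\qquad u_i^\top x_i\le t_i\ \ \forall u_i\in\mathcal U_i .$$

Each reformulated subproblem is a linear program, so its KKT points are optimal. Let $\theta_j$ be the multipliers of the deterministic constraints. Stationarity shows that each $\mu$ equals 1 and that $u_k=\sum_j\theta_jw_j$. The dual problem is

$$\max\Big\{-\sum_j\theta_jM^j:\ \ \theta\ge0,\ \ \sum_j\theta_j=1,\ \ \sum_j\theta_jw_j\in\mathcal S_k\Big\}.$$

It suffices to show that the unit vector $e_k$ is its only solution. This is clear for $k=0$.

For $k\ge1$ and feasible $\theta$, put $\theta_<=\sum_{j<k}\theta_j$ and $\theta_>=\sum_{j>k}\theta_j$. Applying $\phi_k$ to $\sum_j\theta_jw_j$ gives $\theta_<\le C\theta_>$, where $C$ is independent of $M$ and can be taken the same for all $k$. The objective at $\theta$ exceeds the objective at $e_k$ by

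$$\sum_j\theta_j(M^k-M^j)\le M^k\big(\theta_<-(M-1)\theta_>\big)\le M^k(C+1-M)\,\theta_> .$$

For $M>C+1$ this is negative unless $\theta_>=0$. In that case $\theta_<=0$ as well, and $\theta=e_k$. ∎

**Remark:** The feasible set is assumed bounded in [1]. This can be arranged by adding bounds that are inactive at an optimal solution of each subproblem, since their multipliers vanish. The first subproblem is feasible, so feasibility restoration leaves $\mathcal S_0$ unchanged.

**Proposition 2.** *Every finite $\epsilon$-admissible sequence is generated by a forced run on a robust linear program with two robust constraints. The first has uncertainty set $\mathcal U$ and uses the given rule. The second has the unit disc as its uncertainty set, uses the gradient-free cut, and has an error that can be kept arbitrarily small.*

*Proof.* Start the second superset at $[-1,1]^2$. For a small $\alpha_0>0$, let $\alpha_k=2^{-k}\alpha_0$ and $\tilde u_k=(1,\tan\alpha_k)$. The cut at $\tilde u_k$ is $v_1\cos\alpha_k+v_2\sin\alpha_k-1\le0$. At $\tilde u_j$, its left-hand side equals

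$$\sin\alpha_k\,(\tan\alpha_j-\tan\alpha_{k+1}).$$

This is positive for $j\le k$, zero for $j=k+1$, and negative for larger $j$. Hence Proposition 1 applies to $w_k=(u_k,\tilde u_k)$, with $\phi_k$ the cut at $\tilde u_{k-1}$. The distance from $\tilde u_k$ to the disc is at most $\sec\alpha_0-1$. ∎

Thus $N(\epsilon)$ is exactly the worst-case number of iterations that fail the stopping test for $\mathcal U$, even among linear problems without ties. In these instances the objective is driven by the auxiliary constraint. In Theorems 3 and 5, all progress comes from the cuts on $\mathcal U$.

## 4 Complexity Analysis

We treat polytopes in Section 4.1, remove the auxiliary constraint in Section 4.2, and allow several cuts per iteration in Section 4.3. For a rule of width 1 we omit the superscript of $\ell_u$.

### 4.1 Polytopic Uncertainty Sets

We begin with a finite termination result for the gradient-free cut.

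**Theorem 1.** *If $\mathcal U$ is a polytope, the gradient-free cut satisfies*

$$N(0)\le\sum_G(p-\dim G)\le p\,\Phi(\mathcal U),$$

*where the sum runs over the nonempty proper faces. If $\mathcal U$ is a box, then $N(0)\le3^p-1$.*

*Proof.* Take an admissible sequence and put $a_k=u_k-z_k$. Let $G_k$ be the face on which $a_k^\top v$ is maximized over $\mathcal U$. It contains $z_k$. If $j<k$ and $G_j=G_k$, then $a_j^\top z_j=a_j^\top z_k$. Since $u_k$ satisfies the cut at $u_j$,

$$0\ge a_j^\top(u_k-z_j)=a_j^\top a_k. \tag{5}$$

Fix a face $G$, a point $c\in G$, and an interior point $o$ of $\mathcal U$. The vectors $a_k$ with $G_k=G$ are orthogonal to $G$ and satisfy $a_k^\top(c-o)>0$. By a classical argument, they are linearly independent. Indeed, a dependence would express one vector $w$ as positive combinations of two disjoint subfamilies. Then (5) gives $\|w\|^2\le0$, and the inner product with $c-o$ shows that both subfamilies are empty. So there are at most $p-\dim G$ such vectors.

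For a box, two vectors that expose the same face have the same sign pattern, which contradicts (5). Each of the $3^p-1$ faces therefore occurs at most once. ∎

A better rule would have to skip faces. The next proposition shows that continuity prevents this.

**Proposition 3.** *Let $\mathcal U$ be a polytope, and consider a continuous rule of width 1. Let $c$ lie in the relative interior of a proper face $G$. Then there are points $u\notin\mathcal U$ arbitrarily close to $c$ such that $\ell_u<0$ on $\mathcal U\setminus G$.*

*Proof.* Translate so that $c=0$. Let $E$ be the orthogonal complement of the span of $G$, and let $\pi$ be the orthogonal projection onto $E$. Choose a unit vector $n\in E$ with $n^\top v\le0$ on $\mathcal U$ and equality exactly on $G$. For $\eta>0$, define

$$\Sigma_\eta=\{u\in E:\operatorname{dist}(u,\mathcal U\cap E)=\eta\}.$$

This set is disjoint from $\mathcal U$. It bounds a convex body in $E$ with the origin in its interior, so $u\mapsto u/\|u\|$ maps it homeomorphically onto the unit sphere of $E$.

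Let $a_u$ be the gradient of $\ell_u$. For $u\in\Sigma_\eta$,

$$(\pi a_u)^\top u=\ell_u(u)-\ell_u(0)>0 .$$

The segment from $\pi a_u$ to $u$ therefore avoids the origin, and $u\mapsto\pi a_u/\|\pi a_u\|$ is homotopic to the radial homeomorphism. By (T1) there is $u_\eta\in\Sigma_\eta$ whose cut, after positive scaling, has gradient $n+\tau_\eta$ with $\tau_\eta$ in the span of $G$. Because this cut separates $u_\eta$ from $\mathcal U$,

$$(n+\tau_\eta)^\top v<n^\top u_\eta\le\eta\qquad\forall v\in\mathcal U. \tag{6}$$

Let $\eta\to0$. Taking $v=0$ in (6) gives $n^\top u_\eta>0$. Every limit point of $u_\eta$ thus lies in $G\cap E=\{0\}$, so $u_\eta\to0$. Taking $v$ in a relative neighborhood of $0$ in $G$ gives $\tau_\eta\to0$.

For small $\eta$, every vertex $v\notin G$ now has $(n+\tau_\eta)^\top v<0$, and hence $\ell_{u_\eta}(v)<\ell_{u_\eta}(0)\le0$. Every point of $\mathcal U\setminus G$ is a convex combination of vertices with positive weight on such a vertex, which proves the claim. ∎

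**Theorem 2.** *If $\mathcal U$ is a polytope, every continuous rule of width 1 has $N(\epsilon)\ge\Phi(\mathcal U)$ for all sufficiently small $\epsilon\ge0$.*

*Proof.* List the nonempty proper faces $G_0,G_1,\dots$ in order of nondecreasing dimension. Pick $c_k$ in the relative interior of $G_k$. Then $c_k\notin G_j$ for $j<k$.

Suppose that $u_0,\dots,u_{k-1}$ have been chosen with $\ell_{u_j}<0$ on $\mathcal U\setminus G_j$. Then $c_k$ is interior to $\mathcal S_k$. Proposition 3 supplies $u_k\in\mathcal S_k\setminus\mathcal U$ with $\ell_{u_k}<0$ on $\mathcal U\setminus G_k$. The resulting finite sequence is $\epsilon$-admissible for all small $\epsilon$. ∎

On a box, the gradient-free cut therefore has $N(0)=3^p-1$, and no continuous rule of width 1 does better. A simplex has only $p+1$ facets but forces $2^{p+1}-2$ iterations. For fixed $p$, the worst case over polytopes with $m$ facets is $\Theta(m^{\lfloor p/2\rfloor})$, by the upper bound theorem and the polars of cyclic polytopes [12].

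### 4.2 A Single Robust Constraint

With one robust constraint, the cuts on $\mathcal U$ must themselves supply the functions in (4). We achieve this by keeping every cut almost parallel to one facet.

**Theorem 3.** *Let $F$ be a facet of a polytope $\mathcal U$, with $p\ge2$. Consider a continuous rule of width 1 with $N(0)<\infty$. Then some robust linear program with the single uncertainty set $\mathcal U$ has a forced run with at least $\Phi(F)$ iterations in which $u_k\notin\mathcal U$. For a box this number is $3^{p-1}-1$, and for a simplex it is $2^p-2$.*

*Proof.* Scale the cuts to have unit gradients.

*Step 1: Cuts are locally tight.* For each $c\in\partial\mathcal U$, we have $\ell_u(c)=0$ for all $u\notin\mathcal U$ sufficiently near $c$. Otherwise there are points arbitrarily near $c$ whose cuts are strictly satisfied at $c$. Such cuts keep $c$ interior to the superset. Choosing these points successively closer to $c$ would give an infinite admissible sequence.

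*Step 2: Cuts can be prescribed.* Write points as $(y,s)$, where $y$ lies in the hyperplane $H$ containing $F$ and $s$ is the signed distance from $H$, with $s\le0$ on $\mathcal U$. List the nonempty proper faces $G_0,G_1,\dots$ of $F$ by nondecreasing dimension, with relative interior points $c_k$. Let $\chi_k(y)$ be an affine function with unit gradient that is nonpositive on $F$ and vanishes on $F$ exactly at $G_k$.

Put $D_k=\{y\in H:\|y-c_k\|\le\delta\}$. Choose $\delta>0$ and $C\ge1$ so that, for all $k$:

- $D_k\times[0,\delta]\subset\mathcal S_0$, and $\ell_u(c_k)=0$ for every $u\notin\mathcal U$ in this set;
- $1/C\le-\chi_j\le C$ on $D_k$ for all $j<k$.

We claim that there is $\sigma\in(0,\delta]$ with the following property.

> For every $k$, every continuous $\psi:D_k\to(0,\sigma]$, and every $t\in(0,\sigma]$, there is $y\in D_k$ such that the cut at $(y,\psi(y))$ is a positive multiple of $s+t\chi_k$.

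It suffices to treat one $k$. Translate so that $c_k=0$, and let $E$ be the orthogonal complement of the span of $G_k$ in $H$. Then $n=\nabla\chi_k\in E$. Each cut under consideration vanishes at $0$, and hence on all of $G_k$. It is therefore linear, and the component $b_u$ of its gradient in $H$ belongs to $E$. On $D_k\cap E$ define

$$\Psi(y)=b_{(y,\psi(y))}-\tilde t\,n,\qquad\tilde t=t/\sqrt{1+t^2}.$$

At a zero of $\Psi$, the cut is a positive multiple of $\pm s+t\chi_k$. For small $\sigma$ the minus sign is impossible, because that function would be positive at a fixed interior point of $\mathcal U$.

If the claim fails, (T2) gives sequences $u^\nu=(y^\nu,s^\nu)$, $\tilde t^\nu>0$, and $\mu^\nu>0$ with $y^\nu\in E$, $\|y^\nu\|=\delta$, $s^\nu\to0$, $\tilde t^\nu\to0$, and

$$b_{u^\nu}+\mu^\nu y^\nu=\tilde t^\nu n .$$

Pass to a subsequence with $y^\nu\to y^*$, and take the inner product with $y^*$. For large $\nu$ we have $(y^\nu)^\top y^*>0$, so

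$$\ell_{u^\nu}(y^*)<\tilde t^\nu\,n^\top y^*. \tag{7}$$

If $y^*\notin\mathcal U$, the left side of (7) tends to $\ell_{y^*}(y^*)>0$, while the right side tends to zero. If $y^*\in\mathcal U$, then $y^*\in F\setminus G_k$ and the right side is negative, while the left side is eventually zero by Step 1. Both cases are contradictory, which proves the claim.

*Step 3: The run.* We choose points $u_k$ with cuts $\ell_k=s+t_k\chi_k$. For $k=0$, apply the claim with $\psi\equiv\sigma$ and $t_0=\sigma/C$. For $k\ge1$, choose $0<t_k\le t_{k-1}/C^2$ so small that $s+t_k\chi_k$ is positive at $u_0,\dots,u_{k-1}$. This is possible because those points have $s>0$. Then apply the claim with $t=t_k$ and $\psi=-t_{k-1}\chi_{k-1}$, which takes values in $(0,\sigma]$ on $D_k$.

By construction $\ell_{k-1}(u_k)=0$. For $j\le k-2$,

$$\ell_j(u_k)\le Ct_{k-1}-t_j/C\le0,$$

so $u_k\in\mathcal S_k$. The function $\ell_{k-1}$ is positive at $u_0,\dots,u_{k-2}$ by the choice of $t_{k-1}$, and at $u_{k-1}$ because it is the cut there. Proposition 1 now applies with $\phi_k=\ell_{k-1}$. ∎

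By Theorem 1, this result applies to the gradient-free cut on every polytope.

### 4.3 Several Cuts per Iteration

Let $\mathcal U$ be a product of $m$ unit balls in $\mathbb R^d$, so that $p=dm$. In this subsection $u^i$ denotes the $i$th block of $u$, and $g_i(u)=\|u^i\|^2-1$.

For $1\le q\le m$, split the blocks into $q$ groups of size at most $r=\lceil m/q\rceil$. The *grouped rule* proposes the gradient-free inequality (3) for each group separately. It is continuous and has width $q$. For $q=1$ it is the gradient-free cut, and for $q=m$ it gives the violated Euclidean projection cuts.

**Theorem 4.** *For this set $\mathcal U$ and $r=\lceil m/q\rceil$, the following hold.*

1. *Let $d\ge2$. There are $c,C>0$, depending only on $d$ and $m$, such that for all small $\epsilon>0$, every continuous rule of width $q$ has $N(\epsilon)\ge c\,\epsilon^{-(d-1)r/2}$, and the grouped rule has $N(\epsilon)\le C\epsilon^{-(d-1)r/2}$.*
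2. *Let $d=1$, so that $\mathcal U=[-1,1]^p$. If $(1+\frac1{2p})\,\mathcal U\subseteq\mathcal S_0$ and $0\le\epsilon<\frac1{2p}$, every continuous rule of width $q$ has $N(\epsilon)\ge2^r/q$. The grouped rule has $N(0)\le p\,3^r$.*

*Proof. Lower bounds.* Fix $\eta\le1/(2m)$ with $\eta>\epsilon$ and $(1+\eta)\mathcal U\subseteq\mathcal S_0$. Let $D$ be a finite set of unit vectors in $\mathbb R^d$ with pairwise distances at least $\sqrt{8m\eta}$. We prove that

$$N(\epsilon)\ge|D|^r/q. \tag{8}$$

For $\sigma\in D^m$ and $\lambda\in\Delta$, define the point $u(\sigma,\lambda)$ with blocks

$$u^i=(1+\eta)\frac{\lambda_i}{\max_j\lambda_j}\,\sigma^i .$$

It belongs to $\mathcal S_0$ and has distance at least $\eta$ from $\mathcal U$.

An inequality $\sum_i(a^i)^\top v^i\le\beta$ that is valid for $\mathcal U$ has $\beta\ge\sum_i\|a^i\|$. Call block $i$ *dominant* if $\|a^i\|$ is maximal. Suppose that $u(\sigma,\lambda)$ violates the inequality and that $i$ is dominant. Each other block $j$ satisfies $(a^j)^\top u^j-\|a^j\|\le\eta\|a^i\|$. With $\hat a^i=a^i/\|a^i\|$, it follows that

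$$(\hat a^i)^\top u^i>1-(m-1)\eta>0 .$$

Since $\|u^i\|\le1+\eta$, we get $(\hat a^i)^\top\sigma^i>1-m\eta$. Therefore

$$\lambda_i>0\qquad\text{and}\qquad\|\hat a^i-\sigma^i\|<\sqrt{2m\eta}. \tag{9}$$

At most one element of $D$ is this close to $\hat a^i$. Say that an inequality *excludes* $\sigma$ if some $u(\sigma,\lambda)$ violates it. By (9), an inequality with at least $r$ dominant blocks excludes at most $|D|^{m-r}$ vectors $\sigma$.

We claim that for every $\sigma$ there is a $\lambda$ such that *all* cuts at $u(\sigma,\lambda)$ have at least $r$ dominant blocks. Suppose not. Let $O_i$ be the set of $\lambda$ for which some cut at $u(\sigma,\lambda)$ has $\|a^i\|$ strictly larger than its $r$th largest block norm. These sets are open, because the rule is continuous and both violation and the norm comparison are strict inequalities.

For each $\lambda$, some cut has fewer than $r$ dominant blocks. Any of its dominant blocks $i$ gives $\lambda\in O_i$, and $\lambda_i>0$ by (9). By (T3), some $\lambda$ lies in all $m$ sets. However, each cut accounts for at most $r-1$ indices, and $q(r-1)<m$. This contradiction proves the claim.

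Now build a sequence from points supplied by the claim. After $k$ steps, at most $kq|D|^{m-r}$ vectors $\sigma$ are excluded. If $k<|D|^r/q$, some $\sigma$ remains, and its point lies in $\mathcal S_k$. This proves (8).

For $d\ge2$, take $\eta=2\epsilon$. A maximal separated set $D$ has size at least a constant times $(m\epsilon)^{-(d-1)/2}$. For $d=1$, take $\eta=1/(2p)$ and $D=\{-1,1\}$.

*Upper bounds.* We use a sphere covering in the manner of Dudley [13]. Partition the unit sphere into $n$ cells of diameter at most $\omega\le1$, where $r\omega^2\le\epsilon/\sqrt m$. For $d\ge2$ we can take $n=O(\epsilon^{-(d-1)/2})$. For $d=1$ we take $n=2$ and $\omega=0$.

For a point $u$ with $\operatorname{dist}(u,\mathcal U)>\epsilon$, put $\delta_i=[\|u^i\|-1]^+$, and put $\sigma^i=u^i/\|u^i\|$ when $\delta_i>0$. Let $i^*$ maximize $\delta_i$, so that $\delta_{i^*}>\epsilon/\sqrt m$. Label $u$ by $i^*$ and, for each $i$ in the group of $i^*$, by the cell of $\sigma^i$, or by a blank if $\delta_i=0$. There are at most $m(n+1)^r$ labels.

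Let $\bar u$ be another such point with the same label. The cut at $u$ for the group of $i^*$, evaluated at $\bar u$, is

$$\sum_i\delta_i\big((1+\bar\delta_i)(\sigma^i)^\top\bar\sigma^i-1\big)\ \ge\ \sum_i\delta_i\,\frac{\bar\delta_i-\omega^2}{2}\ \ge\ \frac{\delta_{i^*}}2\big(\bar\delta_{i^*}-r\omega^2\big)>0 ,$$

where the sums run over the blocks of that group with $\delta_i>0$. So no label repeats in an admissible sequence. ∎

Part 2 shows that a polynomial iteration count on a box requires $q=\Omega(p/\log p)$, and that this width suffices. Part 1 gives the exponent $(d-1)m/2$ for the gradient-free cut and $(d-1)/2$ for the Euclidean projection cut.

The gap is caused by continuity rather than by the number of cuts. Consider the discontinuous rule that adds only the cut of block $i^*$. The labeling argument with groups of size one shows that it also attains the exponent $(d-1)/2$.

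**Remark:** The lower bounds in Theorems 2 and 4 still hold if a new continuous rule is selected at each iteration from the earlier points $u_0,\dots,u_{k-1}$, because the proofs choose one point at a time.

Assumption 1.2 can also be relaxed. For any polytope $\mathcal S_0\supseteq\mathcal U$, the proof of Theorem 2 counts every face not contained in $\partial\mathcal S_0$. For a generically rotated cube in its tightest bounding box, at most $2p$ vertices are lost. Part 1 of Theorem 4 holds for the tightest box if $D$ is chosen away from the coordinate axes.

## 5 An Explicit Instance

The programs in Proposition 1 are as large as the runs that they force, and Theorem 3 does not quantify the tolerance. For the cuts of [1], both drawbacks can be removed. The construction is a binary counter in the spirit of Klee and Minty [14].

Let $p=2L$, $K=4L$, $Y=K(K+1)$, and $M=2Y$. Take $\mathcal U=[-Y,0]^p$ and $\mathcal S_0=[-2Y,2]^p$. With $x,x'\in\mathbb R^L$, consider

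$$\begin{aligned}\min_{x,x',t}\quad&t-\sum_{i=1}^L(x_i+x_i')\\ \text{s.t.}\quad&x_i+x_i'/K\le M^{1-i},\quad i=1,\dots,L,\\ &u^\top x+u'^\top x'\le t,\quad\forall(u,u')\in\mathcal U.\end{aligned} \tag{10}$$

**Theorem 5.** *Problem (10) has $p+1$ variables and polynomial encoding length, and the following hold.*

1. *With the gradient-free cut, the run is forced, and its first $2^{L+1}-2$ points have distance at least $1/2$ from $\mathcal U$. The first $2^L-1$ objective values are at least $-1$, whereas the optimal value is at most $-2p$.*
2. *For small $\rho>0$, the set $\mathcal U_\rho=\{u:\operatorname{dist}(u,\mathcal U)\le\rho\}$ is described by one convex constraint with Lipschitz gradient. With $\mathcal U_\rho$ in place of $\mathcal U$ and $\epsilon\le1/4$, each of the three cuts of [1] needs at least $2^{L+1}-2$ iterations.*

*Proof.* Let $y\ge0$ be the multipliers of the deterministic constraints. Stationarity gives $\mu=1$, $u_i=1-y_i$, and $u_i'=1-y_i/K$. The dual subproblem minimizes $\sum_iM^{1-i}y_i$ subject to $(u,u')\in\mathcal S_k$, and $f(x_k)$ is the negative of this minimum.

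For $\bar y\in[0,Y]^L$, the cut (3) generated at $\bar y$ reads $\sum_i\Lambda_{\bar y_i}(y_i)\le0$, where

$$\Lambda_a(b)=[1-a]^+(1-b)+[1-a/K]^+(1-b/K).$$

Call $a$ *regular* if it belongs to $\{0\}\cup[1,K/2]\cup[K,Y]$. In these three cases, respectively,

$$\Lambda_a(b)=2-(1+1/K)b,\qquad\Lambda_a(b)=(1-a/K)(1-b/K),\qquad\Lambda_a(b)=0 .$$

For regular $a$, the slope of $\Lambda_a$ is zero or lies in $[-2,-1/(2K)]$. Moreover, $\Lambda_a(a)\ge0$, $\Lambda_a(b)\le2$ for $b\ge0$, and $\Lambda_a(b)\le0$ for $b\ge K$.

*Step 1: The iterates are lexicographic minimizers.* Suppose that all cuts so far were generated at points with regular coordinates. Let $y$ be the lexicographically smallest nonnegative point that satisfies them.

For each $j$, either $y_j=0$, or some cut is tight at $y$ and involves $y_j$ but no later variable. Otherwise we could decrease $y_j$ and increase the later variables. Hence every other feasible point $y+\xi$ satisfies $\xi_j\ge-4K\sum_{l<j}[\xi_l]^+$ for all $j$. Its first nonzero $\xi_l$ is positive, so

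$$\sum_jM^{1-j}\xi_j\ge\Big(1-\frac{4K}{M-1}\Big)\sum_lM^{1-l}[\xi_l]^+>0 .$$

Thus $y$ is the unique dual solution, provided that $y\in[0,Y]^L$, where the constraints of $\mathcal S_0$ hold. Step 2 verifies this bound and regularity along the run.

*Step 2: The recursion.* Put $T_i=2^{L-i+2}-2$. We prove the following by downward induction on $i=L+1,\dots,1$.

> Let $\pi=(\pi_1,\dots,\pi_{i-1})$ be regular. Suppose that the current iterate is $(\pi,0,\dots,0)$ and that every nonnegative point with prefix $\pi$ satisfies the current cuts. Then the next $T_i$ cuts are generated at regular points with prefix $\pi$, each having a coordinate at most $K/2$. The iterate after them has prefix $\pi$, and its remaining coordinates lie in $[K,Y]$. For each $j\ge i$, one of these cuts has the form
> $$\sum_{l<i}\Lambda_{\pi_l}(y_l)+w(1-y_j/K)\le0,\qquad w>0. \tag{11}$$

The case $i=L+1$ is trivial. For $i\le L$, put $Q=\sum_{l<i}\Lambda_{\pi_l}(\pi_l)\in[0,2(i-1)]$. Cuts only shrink the feasible set, so the prefix stays equal to $\pi$ as long as some point with that prefix is feasible. We write the cuts with this prefix substituted. The run has four stages.

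1. The induction hypothesis for the prefix $(\pi,0)$ produces a first batch of $T_{i+1}$ cuts.

2. The next cut is $Q+\Lambda_0(y_i)\le0$. It requires $y_i\ge a:=(Q+2)/(1+1/K)\in[1,K/2]$. At $y_i=a$, the cuts (11) of the first batch require $y_j\ge K$ for all $j>i$, and these inequalities imply the whole batch. The next iterate is therefore $(\pi,a,K,\dots,K)$.

3. The cut at this iterate is $Q+w(1-y_i/K)\le0$, with $w=1-a/K\ge1/2$. It requires $y_i\ge b:=K(1+Q/w)\in[K,Y]$. At $y_i=b$, and for any nonnegative later coordinates, each cut of the first batch has left-hand side at most
$$Q+2-(K+1)+2(L-i)\le2L-K-1<0 .$$

4. The next iterate is thus $(\pi,b,0,\dots,0)$, and the induction hypothesis applies again. It produces a second batch of $T_{i+1}$ cuts.

The total is $2T_{i+1}+2=T_i$. Stage 3 supplies (11) for $j=i$. Because $\Lambda_b=0$, the second batch supplies it for $j>i$. This completes the induction.

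Take $i=1$. A coordinate $y_j\le K/2$ gives $u_j'\ge1/2$, which proves the distance bound. The first $T_2+1=2^L-1$ iterates have $y_1=0$, so their objective values are at least $-Y/(M-1)\ge-1$. Membership in $\mathcal U$ requires $y_1\ge K$, so the optimal value is at most $-K=-2p$.

*Step 3: Smoothing.* Let $g$ be the Moreau envelope of $\operatorname{dist}(\cdot,\mathcal U)$ with parameter $\rho$, minus $\rho/2$. It is convex, has a Lipschitz gradient, and satisfies $\mathcal U_\rho=\{g\le0\}$. Outside the interior of $\mathcal U_\rho$ it equals $\operatorname{dist}(\cdot,\mathcal U)-\rho$. With $z=\operatorname{proj}_{\mathcal U}(u)$, all three cuts at $u\notin\mathcal U_\rho$ therefore reduce to

$$(u-z)^\top(v-z)\le\rho\,\|u-z\| .$$

This inequality is continuous in $(u,\rho)$. Each dual subproblem for $\rho=0$ has a bounded feasible set, a unique solution, and the strictly feasible point $y=(2K,\dots,2K)$. Its solution set thus converges to that solution under vanishing perturbations of the cuts. By induction on $k$, each of the first $T_1$ points converges to its unperturbed counterpart as $\rho\to0$, however ties are resolved. For small $\rho$, all of them have distance greater than $1/4$ from $\mathcal U_\rho$. ∎

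**Example:** Table 1 lists the run for $L=2$ and $K=8$. At $k=4$, the progress made in $y_2$ is lost and must be repeated.

**Table 1.** Multipliers generated by the gradient-free cut on (10) with $p=4$.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $y_1$ | 0 | 0 | 0 | 16/9 | 8 | 8 | 8 |
| $y_2$ | 0 | 32/9 | 184/5 | 8 | 0 | 16/9 | 8 |

## 6 Conclusion

The worst case of the superset algorithm cannot be repaired by a better continuous formula for the cut. On polytopes, the gradient-free cut is already optimal up to a factor $p$ among continuous rules of width 1. On products of balls, its grouped version has the optimal exponent at every width, when only violated inequalities are added. A substantial improvement must leave this class of rules, for example by making a discrete choice among constraints, by using the primal iterate $x_k$, or by adding more inequalities.

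We have not determined whether the box bound of Theorem 4 holds for forced runs of convex problems with a single robust constraint when $q>1$. It also remains open whether a continuous rule of small width can benefit from retaining inequalities that the current point satisfies.
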